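# Exact Conditions for Score-Based Tail Inference with Normalized Upper Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt and Øhlenschlæger rank heavy-tailed models, and estimate the tail index $\gamma_G$, by averaging a proper scoring rule over normalized upper order statistics. This paper replaces the sufficient conditions in their limit theorems by necessary and sufficient ones. Under an integrability assumption, we characterize the scoring rules whose near-maximizers are consistent for every distribution with tail index $\gamma_G$. Neither continuity nor compactness is assumed. For distributions with second-order parameter $\xi\le0$, the empirical score is always asymptotically normal if and only if the score has finite variance and its variation on $[1,y]$ is $O(y^p)$ for some $p<(1-\xi)/\gamma_G$. This gives the limit law of the estimator. The Energy-score estimator with exponent $\beta$ is consistent exactly when $\beta\gamma_G\le2$, and its limit changes from Gaussian to stable along an explicit boundary. The positive results extend to heterogeneous observations.

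**Keywords:** extreme values, scoring rules, tail index, bounded variation, stable laws.

## 1. Introduction

A few very large claims often decide the result of an insurance portfolio, so the choice between models for their size matters. Proper scoring rules are the usual basis for such a choice [11]. On the whole sample space, however, distributions with different tail indices can have arbitrarily close expected scores [4]. Bladt and Øhlenschlæger [1] avoid this difficulty by scoring only the $k$ largest observations, each divided by the $(k+1)$th largest.

Their main theorem [1, Theorem 9] shows that maximizing this empirical score over Pareto distributions estimates $\gamma_G$ consistently. It assumes an i.i.d. sample, a compact parameter interval, and a continuous, strictly proper score bounded in absolute value by $Cy^p$ with $p<1/\gamma_G$. It gives no rate. For the Energy score, the assumptions are verified on intervals contained in $(0,1/\beta)$. Their central limit theorem for the score itself [1, Theorem 5] is due to Segers [13]. It requires an absolutely continuous score whose derivative is $O(y^{p-1})$ with $p<1/(2\gamma_G)$.

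Since the sampling distribution is unknown, these conclusions are needed for every distribution that the model allows. We determine which scoring rules deliver them. The main work lies in the converses, where a defect of the score must be turned into a single regularly varying distribution on which the conclusion fails. This is hardest for asymptotic normality. The second-order condition forbids atoms large enough to hold the random threshold in place, so the counterexample must work for many threshold values at once.

Several ingredients come from earlier work. For samples from a fixed distribution, one-sided domination goes back to Wald [17], and Perlman [12] studied its necessity. The coupling of exceedances with an exact Pareto sample was developed by Bobbia, Dombry and Varron [2] for Lipschitz statistics. The link between bounded variation and first-order errors of Riemann sums is classical [15], and our use of random signs is borrowed from Assouad's method [16, Chapter 24].

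Score-based estimation from exceedances also appears in [6], for the gradient score. The result closest to our analysis of the Energy score is that of Boulin and Haufs [3]. They prove asymptotic normality of the minimum-CRPS estimator of shape and scale for exact generalized Pareto samples with shape in $(0,1)$. The Hill estimator under heterogeneity is treated in [8, 9].

The contributions are thus exact conditions for consistency (Theorem 6) and asymptotic normality (Theorems 1 and 11), the limit laws of the Energy-score estimator (Theorem 12), and an extension to non-identically distributed data, which [1] leaves open (Proposition 14). Sections 2 and 3 fix the setting, Section 4 contains the results and proofs, and Section 5 gives examples.

## 2. Background and Preliminaries

### 2.1. Proper Scoring Rules

We write $Qf=\int f\,dQ$ and $f^-=\max(-f,0)$. Constants $C$ may change from line to line. Scores are positively oriented: $S$ is proper if $\int S(F,y)\,dQ(y)$ is maximal at $F=Q$, and strictly proper if this maximizer is unique. The Pareto distribution $F_\gamma$ has survival function $y^{-1/\gamma}$ on $[1,\infty)$, and $F_0=\delta_1$.

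For $\beta\in(0,2)$ we use the Fourier form of the Energy score [11],
$$
\mathrm{ES}_\beta(F,y)=-c_\beta\int_{\mathbb R}\frac{|\widehat F(t)-e^{ity}|^2}{|t|^{1+\beta}}\,dt,
\qquad \frac1{c_\beta}=\int_{\mathbb R}\frac{|1-e^{it}|^2}{|t|^{1+\beta}}\,dt, \tag{2.1}
$$
where $\widehat F$ is the characteristic function. If $F$ has a finite moment of order $\beta$, this equals $\frac12\mathbb E|X-X'|^\beta-\mathbb E|X-y|^\beta$ for independent $X,X'\sim F$. For $\beta=1$ it is the CRPS, $-\int(F(x)-\mathbf 1\{y\le x\})^2dx$.

### 2.2. Extreme Value Theory Framework

Fix $\gamma_G>0$, put $\alpha=1/\gamma_G$, and let $Y^\circ\sim F_{\gamma_G}$. Let $\mathcal G$ be the class of distribution functions $G$ for which $1-G$ is regularly varying with index $-\alpha$. Unless stated otherwise, $Y_1,\dots,Y_n$ are i.i.d. from some $G\in\mathcal G$, with order statistics $Y_{n,1}\le\dots\le Y_{n,n}$. A sequence $k=k(n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$.

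Let $U(t)=\inf\{y:G(y)\ge1-1/t\}$. For large $s$, put $L(s)=\log U(e^s)$ and $r(s)=L(s)-\gamma_Gs$. By Potter's bounds, for every $\delta>0$ and all large $s$,
$$
|r(s+x)-r(s)|\le\delta(1+x),\qquad x\ge0. \tag{2.2}
$$

For $\xi\le0$, let $\mathcal G_\xi$ consist of those $G$ for which
$$
\frac{r(s+x)-r(s)}{A(s)}\longrightarrow\pm\int_0^xe^{\xi z}\,dz\quad(s\to\infty),\qquad x\ge0. \tag{2.3}
$$
Here $A(s)=a(e^s)$, where $a$ is positive, tends to zero and is regularly varying with index $\xi$. This is the logarithmic form of the second-order condition in [1, Theorem 5]. The convergence is locally uniform, and for every $\delta>0$ we have $A(s+x)\le2A(s)e^{(\xi+\delta)x}$ for all $x\ge0$ and large $s$ [7, Appendix B]. We call $(G,k)$ *admissible* if $G\in\mathcal G_\xi$, $k$ is intermediate and $\sqrt k\,a(n/k)\to0$.

By Rényi's representation, the logarithms of the ratios $Y_{n,n-i+1}/Y_{n,n-k}$ can be realized, up to order, as
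$$
L(T+E_i)-L(T),\qquad i=1,\dots,k. \tag{2.4}
$$
Here $T$ is the $(k+1)$th largest of $n$ independent standard exponentials, and the $E_i$ are i.i.d. standard exponentials independent of $T$. Since $T$ has mean $\sum_{i=k+1}^ni^{-1}$ and variance at most $1/k$,
$$
\mathbb E\big(T-\log(n/k)\big)^2\le2/k. \tag{2.5}
$$

## 3. Empirical Tail Scores and Their Maximizers

Following [1], define
$$
P_k=\frac1k\sum_{i=1}^k\delta_{Y_{n,n-i+1}/Y_{n,n-k}},\qquad S_k(F)=P_kS(F,\cdot).
$$
The event $Y_{n,n-k}\le0$ has vanishing probability and is ignored.

Let $\Gamma$ be a set of candidate indices containing $\gamma_G$, and let $(\gamma,y)\mapsto S(F_\gamma,y)$ be real-valued and Borel on $\Gamma\times[1,\infty)$. We write $\hat\gamma_k(S)$ for a measurable maximizer of $S_k(F_\gamma)$ over $\Gamma$. A *near-maximizer* is any sequence of $\Gamma$-valued statistics $\tilde\gamma$ with
$$
S_k(F_{\tilde\gamma})\ge S_k(F_{\gamma_G})-o_{\mathbb P}(1).
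$$
This is the standard notion of [16, Theorem 5.7], and it includes $\hat\gamma_k(S)$. Put
$$
d_\gamma=S(F_\gamma,\cdot)-S(F_{\gamma_G},\cdot),\qquad \Gamma_\varepsilon=\{\gamma\in\Gamma:|\gamma-\gamma_G|\ge\varepsilon\}.
$$
Propriety is understood below as $\mathbb E\,d_\gamma(Y^\circ)\le0$, and strict propriety as strict inequality for $\gamma\ne\gamma_G$.

Our conditions involve two transforms of a function $f:[1,\infty)\to\mathbb R$. The first is its total variation $v_f(y)$ on $[1,y]$. The second is its upper step function with mesh $\tau>0$:
$$
f^\tau(y)=\sup_{I_m}f\quad\text{for } y\in I_m=[e^{m\tau},e^{(m+1)\tau}),\quad m=0,1,\dots
$$

The consistency proofs use only the following property of the sample:
$$
P_k([1,y))\xrightarrow{\mathbb P}F_{\gamma_G}(y)\ \text{ for all }y\ge1,\qquad \int y^p\,dP_k=O_{\mathbb P}(1)\ \text{ for all }p<\alpha. \tag{3.1}
$$
By the law of large numbers, (3.1) holds whenever the log-ratios have the form $\gamma_GE_i+R_i$ with $\max_i|R_i|/(1+E_i)\to0$ in probability. By (2.2) and (2.4), this covers every $G\in\mathcal G$ and every intermediate $k$.

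Property (3.1) implies $P_kh\to\mathbb E\,h(Y^\circ)$ in probability for every continuous, Hilbert-space-valued $h$ with $\|h(y)\|\le Cy^p$, $p<\alpha$. To see this, approximate $h$ by a step function on $[1,M)$, and bound the remainder by a moment of order $p'\in(p,\alpha)$.

## 4. Asymptotic Results

### 4.1. Asymptotic Normality of Tail Scores

In this subsection $f$ is a score $S(F,\cdot)$, a difference of scores, or any other real Borel function with $\mathbb E|f(Y^\circ)|<\infty$.

**Theorem 1.** *Fix $\xi\le0$. The following are equivalent.*

*(a) For every admissible pair, $\sqrt k\,(P_kf-\mathbb Ef(Y^\circ))$ converges in distribution to a centered normal law.*

*(b) For every admissible pair, this sequence is tight.*

*(c) $\mathbb Ef(Y^\circ)^2<\infty$, and*
$$
v_f(y)\le Cy^p\ \text{ for all }y\ge1,\quad\text{for some }C<\infty\text{ and }p<(1-\xi)/\gamma_G. \tag{4.1}
$$

*The limiting variance is then $\operatorname{Var}f(Y^\circ)$. Moreover, under (4.1) alone, for every $G\in\mathcal G_\xi$ and intermediate $k$ there are i.i.d. $W_1,\dots,W_k\sim F_{\gamma_G}$, on an enlarged probability space, such that*
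$$
P_kf=\frac1k\sum_{i=1}^kf(W_i)+O_{\mathbb P}\big(a(n/k)\big). \tag{4.2}
$$

The proof rests on two lemmas. In both, $g(u)=f(e^u)$ for $u\ge0$ and $g(u)=g(0)$ for $u<0$. The first lemma treats a constant shift and an irregular perturbation separately. Only the latter involves the variation of $f$.

**Lemma 2.** *Assume (4.1). There are $\delta>0$ and $C<\infty$ with the following property. Let $\eta>0$, let $E$ be standard exponential, and let the constant $c$ and the random variable $R$ satisfy*
$$
|c|\le\min(\eta,\delta),\qquad |R|\le\min\{\eta e^{(\xi+\delta)E},\ \delta(1+E)\}.
$$
*Then there is $W\sim F_{\gamma_G}$, on an enlarged space, with $\mathbb E|g(\gamma_GE+c+R)-f(W)|\le C\eta$.*

*Proof.* We may take $p>0$. Put $X=\gamma_GE+c$, and let $w$ be the Stieltjes measure of the variation function of $g$. It is carried by $[0,\infty)$, and $w([0,u])\le Ce^{pu}$. By Fubini's theorem,
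$$
\mathbb E|g(X+R)-g(X)|\le\int\mathbb P(|X-u|\le|R|)\,w(du). \tag{4.3}
$$

Let $\delta\le\min(1,\gamma_G/2)$, and write $K$ for constants depending only on $\gamma_G$ and $\xi$. On the event in (4.3) we have $|\gamma_GE-u|\le\delta(2+E)$. This gives first $E\le2\alpha u+2$, and then $|E-\alpha u|\le K\delta(1+u)$. Hence $|R|\le C\eta e^{(\xi\alpha+K\delta)u}$ on that event.

The event therefore confines $E$ to a deterministic interval of length $C\eta e^{(\xi\alpha+K\delta)u}$, on which the density of $E$ is at most $Ce^{-(\alpha-K\delta)u}$. Its probability is at most
$$
C\eta\exp\{-((1-\xi)\alpha-2K\delta)u\}.
$$
If $2K\delta<(1-\xi)\alpha-p$, then (4.3) is at most $C\eta$.

It remains to remove the shift. The density $\varphi$ of $\gamma_GE$ satisfies
$$
|\varphi(u-c)-\varphi(u)|\le C|c|\varphi(u)+\alpha\mathbf 1\{|u|\le|c|\}.
$$
Take a maximal coupling of $X$ with a variable $\log W$ of density $\varphi$. Since $g$ is locally bounded and $\int|g|\varphi<\infty$,
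$$
\mathbb E|g(X)-f(W)|\le\int|g(u)|\,|\varphi(u-c)-\varphi(u)|\,du\le C|c|.\qquad\square
$$

**Lemma 3.** *If (4.1) fails, then statement (b) of Theorem 1 fails.*

*Proof.* We construct a family of distributions in $\mathcal G_\xi$ indexed by signs, and then choose the signs at random.

*Step 1: choice of scales.* For every $j\ge1$ there are $u_j>0$ and a finite partition of $[u_j,u_j+1]$ along which the absolute increments of $g$ sum to
$$
V_j>j^6e^{(1-\xi-1/j)\alpha u_j}. \tag{4.4}
$$
Otherwise, summing over unit intervals would bound the variation of $g$ on $(0,u]$ by $Ce^{pu}$ with $p<(1-\xi)\alpha$. Including the point $0$ adds a finite amount, so (4.1) would hold. Let $\Delta_j\le1$ be the smallest spacing of the partition.

For points $s_j$ still to be chosen, call $[s_j-1,\ s_j+\alpha(u_j+3)]$ the $j$th *block*. Let $A(0)=\gamma_G$, and let $\log A$ be continuous and piecewise linear, with slope $\xi+1/j$ on the $j$th block and slope $\xi-1/j$ on the gap before it. Put $A_j=A(s_j)$ and
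$$
k_j=\lceil(jA_j)^{-2}\rceil,\quad n_j=k_je^{s_j},\quad \zeta_j=\frac{2\gamma_Gj}{\sqrt{k_j}},\quad \tau_j=\frac{A_j}{j}\,e^{(\xi+1/j)\alpha u_j}.
$$
Lengthening the $j$th gap sends $A_j$ to zero. We can therefore choose the $s_j$ recursively so that the blocks are disjoint, $e^{s_j}$ is an integer, $n_j>n_{j-1}$, and
$$
k_j\ge V_j^2,\quad \tau_j<\Delta_j,\quad \zeta_j\le\tfrac14\min(1,\gamma_G,u_j),\quad A\le\frac{\gamma_G}{j(u_j+3)}\ \text{ on block }j. \tag{4.5}
$$

Then $a(t)=A(\log t)$ tends to zero and is regularly varying with index $\xi$. Also $k_j\to\infty$, $k_j/n_j\to0$ and $\sqrt{k_j}\,a(n_j/k_j)\le1/j+A_j\to0$. Set $k(n_j)=k_j$, and let $k(n)$ grow slowly enough along the other $n$ that $k/n\to0$ and $\sqrt k\,a(n/k)\to0$.

*Step 2: cells.* Let $L_0(s)=\gamma_Gs+\int_0^sA$, so that $\gamma_G\le L_0'\le2\gamma_G$. Fix a stage $j$, omit the index from $u,V,\tau,\zeta,k$, and put $x_0=L_0(s_j)$.

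Cut $[x_0-\zeta,x_0+\zeta)$ into $j^3$ equal half-open *threshold cells*, with left endpoints $t_1,\dots,t_{j^3}$. Their length is at most $4\gamma_GA_j/j$. Cover $[x_0+u-\zeta,\ x_0+u+1+\zeta]$, starting from the left, by consecutive half-open *scoring cells* of length $\tau$. These lie to the right of the threshold cells.

If $L_0(s)$ is in the closure of a threshold cell, then $|s-s_j|\le\alpha\zeta$. If it is in the closure of a scoring cell, then $s>s_j$ and $|s-s_j-\alpha u|\le3\alpha$, because the integral of $A$ over $[s_j,s_j+\alpha(u+3)]$ is at most $1$. In both cases $s$ lies in block $j$, and
$$
\text{the length of the cell is at most } CA(s)/j, \tag{4.6}
$$
with $C$ depending only on $\gamma_G$ and $\xi$.

For a scoring cell $B$ and $l\le j^3$, put
$$
o_{B,l}=\tfrac12\min\{V,\ \operatorname{osc}(g;\bar B-t_l)\},
$$
where $\operatorname{osc}$ denotes supremum minus infimum. Choose $x^\pm_{B,l}\in\bar B$ with
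$$
g(x^+_{B,l}-t_l)-g(x^-_{B,l}-t_l)\ge o_{B,l}.
$$
For each $l$, the sets $\bar B-t_l$ cover $[u,u+1]$, and each meets at most two intervals of the partition. Their oscillations therefore sum to at least $V/2$, and so
$$
\sum_Bo_{B,l}\ge V/4. \tag{4.7}
$$

*Step 3: the distributions.* Given signs $\sigma=(\sigma_{j,l})$, define $Y\sim G_\sigma$ as follows. Draw $X=L_0(E)$ with $E$ standard exponential. Independently, for each stage $j$, draw a label uniformly from $\{1,\dots,j^3\}$.

- If $X$ lies in a threshold cell, let $\log Y$ be the left endpoint of that cell.
- If $X$ lies in a scoring cell $B$ of stage $j$ and the label is $l$, let $\log Y=x_{B,l}^{\sigma_{j,l}}$.
- Otherwise let $\log Y=X$.

Mass moves only within closures of cells. By (4.6), the function $L$ of $G_\sigma$ satisfies $L=L_0+o(A)$. Hence (2.3) holds, and $(G_\sigma,k)$ is admissible for every $\sigma$.

*Step 4: random signs.* Take $n=n_j$ independent copies $X_i$ with their labels, and write $X_{n,n-k}=L_0(T)$. By (2.5), this point lies in a threshold cell of stage $j$ with probability at least $1-2/j^2$. Suppose it lies in the $l$th one. Then $\log Y_{n,n-k}=t_l$ for every $\sigma$, and the $k$ largest $Y_i$ are the images of the $k$ largest $X_i$. Changing $\sigma_{j,l}$ from $-$ to $+$ increases $kP_kf$ by at least
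$$
D=\sum_i\sum_Bo_{B,l}\,\mathbf 1\{X_i\in B,\ \text{observation $i$ has label }l\}.
$$

Given $T$, the $k$ largest $X_i$, in random order, are i.i.d. Their density on the scoring cells is at least $(2\gamma_G)^{-1}e^{-\alpha(u+3)}$. Thus $D$ is conditionally a sum of $k$ i.i.d. variables with values in $[0,V]$. By (4.7) and (4.4), its conditional mean $m$ satisfies
$$
m\ge c_0\,kj^{-3}e^{-\alpha u}\tau V\ge c_0\,kj^2A_j\ge c_0\,j\sqrt k,
$$
where $c_0>0$ depends only on $\gamma_G$. Chebyshev's inequality and (4.5) give
$$
\mathbb P(D<m/2\mid T)\le4V/m\le4/(c_0j).
$$

So, on an event that does not involve $\sigma$ and has probability $1-o(1)$, the index $l$ is defined and $D\ge c_0j\sqrt k/2$. On that event, whatever the other signs are, at least one value of $\sigma_{j,l}$ gives
$$
\sqrt k\,|P_kf-\mathbb Ef(Y^\circ)|\ge c_0j/4. \tag{4.8}
$$
Now let the signs be i.i.d., symmetric and independent of everything else. Then (4.8) has probability at least $1/2-o(1)$. By the reverse Fatou lemma, there is a fixed $\sigma$ for which the probabilities of (4.8) under $G_\sigma$ have limit superior at least $1/2$. For this distribution tightness fails. $\square$

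*Proof of Theorem 1.* Assume (4.1), let $G\in\mathcal G_\xi$, and take $\delta$ from Lemma 2. Local uniformity in (2.3) gives $|r(s+x)-r(s)|\le CA(s)$ for $0\le x\le1$ and large $s$. We sum this over unit steps, using Potter's bound for $A$.

If $\xi<0$, the sum shows that $r$ has a finite limit $r(\infty)$. We then put $c_s=r(\infty)-r(s)$ and $R_s(x)=r(s+x)-r(\infty)$. If $\xi=0$, we put $c_s=0$ and $R_s(x)=r(s+x)-r(s)$. In both cases, using also (2.2), for large $s$,
$$
L(s+x)-L(s)=\gamma_Gx+c_s+R_s(x),
$$
$$
|c_s|\le CA(s),\qquad |R_s(x)|\le\min\{CA(s)e^{(\xi+\delta)x},\ \delta(1+x)\}.
$$

Given $T=s$, apply Lemma 2 independently to each term of (2.4). If $s$ is too small for these bounds, draw the $W_i$ independently of the sample. The $W_i$ are i.i.d. with law $F_{\gamma_G}$ given $T$, and hence also unconditionally. For large $T$, the error in (4.2) has conditional absolute mean at most $CA(T)$. By (2.5), $A(T)/a(n/k)\to1$ in probability. This proves (4.2).

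The central limit theorem now gives (c)$\Rightarrow$(a), with the stated variance, and (a)$\Rightarrow$(b) is immediate.

Assume (b). Lemma 3 gives (4.1), so by (4.2) the sums $k^{-1/2}\sum_i(f(W_i)-\mathbb Ef(Y^\circ))$ are tight. Let $\chi\ge0$ be the characteristic function of $f(W_1)-f(W_2)$. Tightness gives $\chi(t/\sqrt k)^k\ge1/2$ for some fixed $t>0$, and hence $k(1-\chi(t/\sqrt k))\le\log2$. By Fatou's lemma, $\mathbb E(f(W_1)-f(W_2))^2<\infty$, which proves (c). $\square$

**Remark 4.** The hypotheses of [1, Theorem 5] imply finite variance and $v_f(y)\le Cy^p$ with $p<1/(2\gamma_G)$. Theorem 1 raises this exponent to $(1-\xi)/\gamma_G$ and shows that it cannot be raised further. It also admits jumps, as in the Brier score of an exceedance event or the logarithmic score of a spliced density.

### 4.2. Tail Index Estimation via Score Optimization

We now turn to the estimator. The only standing assumption bounds the expected losses under one Pareto law heavier than the true one.

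**Assumption 5.** For some $q\in(0,\alpha)$, we have $\sup_{\gamma\in\Gamma}\int_1^\infty d_\gamma^-(y)\,y^{-q-1}dy<\infty$.

This follows from the envelope condition in [1, Theorem 9].

**Theorem 6.** *Under Assumption 5, the following are equivalent.*

*(a) For every $G\in\mathcal G$ and every intermediate $k$, every near-maximizer converges in probability to $\gamma_G$.*

*(b) For every $\varepsilon>0$ there are $C<\infty$, $p<1/\gamma_G$ and $\tau>0$ such that*
$$
\sup_{\gamma\in\Gamma_\varepsilon}d_\gamma(y)\le Cy^p,\qquad y\ge1, \tag{4.9}
$$
$$
\sup_{\gamma\in\Gamma_\varepsilon}\mathbb E\,d_\gamma^\tau(Y^\circ)<0. \tag{4.10}
$$

*(c) For every sequence of samples satisfying (3.1), independent or not, every near-maximizer converges in probability to $\gamma_G$.*

The necessity of (b) comes from the next lemma. It shows that a single distribution in $\mathcal G$ can realize a whole sequence of upper Riemann sums.

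**Lemma 7.** *Let $\alpha_j\to\alpha$ and $\tau_j\to0$ be positive sequences. Let the real Borel functions $f_j$ and the constants $c_j$ satisfy*
$$
\int f_j^-\,dF_{1/\alpha_j}<\infty,\qquad \int f_j^{\tau_j}\,dF_{1/\alpha_j}>c_j.
$$
*Then there are $G\in\mathcal G$, an intermediate $k$ and sample sizes $n_j\uparrow\infty$ along which $\mathbb P(P_kf_j>c_j)\to1$.*

*Proof.* Consider the cells $I_m$ of mesh $\tau_j$. Move the $F_{1/\alpha_j}$-mass of each cell to one of its points at which $f_j\ge\min(\sup_{I_m}f_j,M)-1/M$. By monotone convergence, for large $M$ the resulting law $Q_j$ satisfies $Q_jf_j^-<\infty$ and $Q_jf_j>c_j$. Since the cell masses are unchanged,
$$
|\log Q_j((y,\infty))+\alpha_j\log y|\le\alpha_j\tau_j,\qquad y\ge1. \tag{4.11}
$$

We construct $G$ recursively, starting from $t_1=\pi_1=1$ and writing $w_j=1/(j+1)$. Suppose $G$ has been defined on $(-\infty,t_j)$, with mass $1-\pi_j$. Complete it to a probability distribution $G_j$ by placing mass $\pi_jw_j$ at $t_j$, and spreading the remaining mass $\pi_j(1-w_j)$ according to $Q_j$ scaled by $t_j$.

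Sample from $G_j$, and take $k=\lceil n\pi_j(1-w_j+w')\rceil$ with $0<w'<w_j$. By the strong law of large numbers, $Y_{n,n-k}=t_j$ eventually, and
$$
P_kf_j\longrightarrow\frac{(1-w_j)Q_jf_j+w'f_j(1)}{1-w_j+w'}.
$$
The limit exceeds $c_j$ for small $w'$. Fix such a $w'$. Choose $n_j>n_{j-1}$ so that the corresponding $k_j$ is at least $j$, and $P_kf_j>c_j$ has probability at least $1-1/j$.

Next choose $t_{j+1}\ge et_j$, with $\log(t_{j+1}/t_j)$ a multiple of $\tau_j$, so large that
$$
\pi_{j+1}:=G_j([t_{j+1},\infty))=\pi_j(1-w_j)(t_{j+1}/t_j)^{-\alpha_j}\le\frac1{jn_j}. \tag{4.12}
$$
Let $G$ agree with $G_j$ below $t_{j+1}$.

Samples of size $n_j$ from $G$ and $G_j$ can be coupled to coincide with probability at least $1-1/j$. This gives the required probability bound under $G$. Also $k_j/n_j\le\pi_j+1/n_j\to0$, so $(k_j)$ extends to an intermediate sequence. Finally, (4.11) gives
$$
\log(1-G(y))=\log\pi_j-\alpha_j\log(y/t_j)+O(\tau_j+w_j),\qquad t_j\le y<t_{j+1}.
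$$
For fixed $x>1$, the interval $[y,xy]$ meets a bounded number of these ranges. Together with (4.12), this gives $(1-G(xy))/(1-G(y))\to x^{-\alpha}$. $\square$

*Proof of Theorem 6.* Write $s_m(\gamma)=\sup_{I_m}d_\gamma$. For $b\in[q,\alpha]$, Assumption 5 gives, uniformly in $\gamma$,
$$
(1-e^{-b\tau})\sum_me^{-bm\tau}s_m(\gamma)^-\le\int d_\gamma^-\,dF_{1/b}\le C. \tag{4.13}
$$
An upper bound on $\int d_\gamma^\tau\,dF_{1/b}$ therefore bounds each term $e^{-bm\tau}s_m(\gamma)$ from above. Hence, for any $b\in[q,\alpha)$ and $\tau>0$,
$$
\sup_{\gamma\in\Gamma_\varepsilon}\int d_\gamma^\tau\,dF_{1/b}<\infty\quad\Longrightarrow\quad\text{(4.9) holds with }p=b. \tag{4.14}
$$

(b)$\Rightarrow$(c). We may take $p\ge q$. By (4.9), and by (4.13) with $b=q$, we have $|s_m(\gamma)|\le Ce^{pm\tau}$ on $\Gamma_\varepsilon$. Thus
$$
\sup_{\Gamma_\varepsilon}P_kd_\gamma\le\sup_{\Gamma_\varepsilon}\mathbb E\,d_\gamma^\tau(Y^\circ)+C\sum_me^{pm\tau}\,|P_k(I_m)-F_{\gamma_G}(I_m)|.
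$$
By (3.1), each term of the sum tends to zero in probability. For $p'\in(p,\alpha)$, the terms with $m\ge M$ total at most $e^{-(p'-p)M\tau}\int y^{p'}d(P_k+F_{\gamma_G})$. So the sum is $o_{\mathbb P}(1)$. By (4.10), a near-maximizer lies in $\Gamma_\varepsilon$ with vanishing probability.

(c)$\Rightarrow$(a). This holds because i.i.d. samples satisfy (3.1).

(a)$\Rightarrow$(b). Fix $\varepsilon$. Suppose that for every large $j$ there are $\gamma_j\in\Gamma_\varepsilon$ and $\alpha_j\in\{\alpha,\alpha-1/j\}$ such that, with $\tau_j=1/j$,
$$
\int d_{\gamma_j}^{\tau_j}\,dF_{1/\alpha_j}>-1/j.
$$
Apply Lemma 7, and set $\tilde\gamma=\gamma_j$ at $n=n_j$ and $\tilde\gamma=\gamma_G$ otherwise. This is an inconsistent near-maximizer, contrary to (a).

Hence, for some $j$ with $\alpha-1/j\ge q$, the integral is at most $-1/j$ throughout $\Gamma_\varepsilon$ for both exponents. The exponent $\alpha$ gives (4.10). The exponent $\alpha-1/j$ gives (4.9), by (4.14). $\square$

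In the setting of [1], only the one-sided bound remains, and the characterization applies to exact maximizers.

**Corollary 8.** *Let $\Gamma$ be compact, let $S$ be strictly proper and continuous on $\Gamma\times[1,\infty)$, and let Assumption 5 hold. The following are equivalent.*

*(i) For every $\varepsilon>0$, (4.9) holds with some $C<\infty$ and $p<1/\gamma_G$.*

*(ii) For every closed $\Gamma'\subset\Gamma$ containing $\gamma_G$, maximizers over $\Gamma'$ are consistent for all $G\in\mathcal G$ and all intermediate $k$.*

*If a bound of the form (4.9) holds on some neighborhood of $\gamma_G$, then (ii) may be restricted to $\Gamma'=\Gamma$.*

*Proof.* Assume (i). If (4.10) failed for all $\tau_j=1/j$, there would be $\gamma_j\in\Gamma_\varepsilon$ with $\mathbb E\,d_{\gamma_j}^{\tau_j}(Y^\circ)>-1/j$. Along a subsequence, $\gamma_j\to\gamma\in\Gamma_\varepsilon$. Then $d_{\gamma_j}^{\tau_j}\to d_\gamma$ pointwise, under the integrable upper bound $Cy^p$. Fatou's lemma gives $\mathbb E\,d_\gamma(Y^\circ)\ge0$, contradicting strict propriety. So Theorem 6 gives (ii).

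Suppose (i) fails for some $\varepsilon$. By (4.14), we can apply Lemma 7 with $\alpha_j=\alpha-1/j$, $\tau_j=1/j$, $c_j=j$ and $f_j=d_{\gamma_j}$ for suitable $\gamma_j\in\Gamma_\varepsilon$. Along $n_j$, the maximizer over $\Gamma_\varepsilon\cup\{\gamma_G\}$ then lies in $\Gamma_\varepsilon$ with probability tending to one.

Under the additional hypothesis, $P_kd_\gamma$ is bounded above by an $O_{\mathbb P}(1)$ term uniformly on the neighborhood, while $P_kd_{\gamma_j}\to\infty$ in probability. Hence the maximizer over $\Gamma$ leaves that neighborhood too. $\square$

**Remark 9.** The law of large numbers in [13], restated as [1, Theorem 4], assumes that $f$ is a.e. continuous and that $|f(y)|\le Cy^p$ with $p<\alpha$. Among functions with $\int_1^\infty|f(y)|y^{-q-1}dy<\infty$ for some $q\in(0,\alpha)$, these conditions are also necessary. Indeed, suppose $P_kf\to\mathbb Ef(Y^\circ)$ in probability for all $G\in\mathcal G$ and all intermediate $k$. Lemma 7 then forces
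$$
\limsup_{b\to\alpha,\ \tau\to0}\int(\pm f)^\tau\,dF_{1/b}\le\pm\mathbb Ef(Y^\circ).
$$
Taking $b<\alpha$ gives the power bound, as in (4.14). Taking $b=\alpha$ gives local Riemann integrability, and hence a.e. continuity.

For the limit law of the estimator we assume smoothness in the parameter.

**Assumption 10.** The point $\gamma_G$ is interior to $\Gamma$. For $\gamma$ in a neighborhood of $\gamma_G$ and $y\ge1$, the derivatives $\partial_\gamma S(F_\gamma,y)$ and $\partial_\gamma^2S(F_\gamma,y)$ exist, are jointly continuous, and are bounded in absolute value by $Cy^p$ with $p<\alpha$. Moreover $J>0$, where
$$
\psi(y)=\partial_\gamma S(F_\gamma,y)\big|_{\gamma=\gamma_G},\qquad J=-\mathbb E\,\partial_\gamma^2S(F_\gamma,Y^\circ)\big|_{\gamma=\gamma_G}.
$$

**Theorem 11.** *Let $S$ be proper and satisfy Assumption 10, and let $\hat\gamma_k(S)$ be consistent for every admissible pair. Then $\sqrt k\,(\hat\gamma_k(S)-\gamma_G)$ is tight for every admissible pair if and only if $\psi$ satisfies condition (c) of Theorem 1. In that case,*
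$$
\sqrt k\,(\hat\gamma_k(S)-\gamma_G)\xrightarrow{d}\mathcal N\big(0,\ \mathbb E\psi(Y^\circ)^2/J^2\big).
$$

*Proof.* Propriety and dominated convergence give $\mathbb E\psi(Y^\circ)=0$. Let $h_\varepsilon(y)$ be the oscillation of $\partial_\gamma^2S(F_\gamma,y)$ over $|\gamma-\gamma_G|\le\varepsilon$. By (3.1), $P_kh_\varepsilon\to\mathbb E\,h_\varepsilon(Y^\circ)$ in probability, and this limit vanishes as $\varepsilon\to0$. Hence $P_k\partial_\gamma^2S(F_\gamma,\cdot)\to-J$ in probability along every consistent sequence of indices.

With probability tending to one, the derivative of the empirical score vanishes at $\hat\gamma_k(S)$. The mean value theorem then gives
$$
P_k\psi=(J+o_{\mathbb P}(1))\,(\hat\gamma_k(S)-\gamma_G). \tag{4.15}
$$
Now apply Theorem 1 to $\psi$. $\square$

### 4.3. The Energy-Score Estimator

Let $\hat\gamma$ maximize the empirical Energy score (2.1) over all $\gamma\ge0$. Put
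$$
\rho=\beta-\min(1,\alpha),\qquad \kappa(s)=s^\beta+1-|s-1|^\beta.
$$
When $\rho>0$ and $\beta\gamma_G<2$, define
$$
(c,\ell)=\begin{cases}
\big(\beta(1-\gamma_G)^{-2},\ 0\big),&\gamma_G<1,\\[2pt]
\big(\beta/2,\ 2\big),&\gamma_G=1,\\[2pt]
\big(\alpha^3\int_0^\infty\kappa(s)s^{-\alpha-1}ds,\ 1\big),&\gamma_G>1.
\end{cases}
$$
For $\nu\in(1,2)$, let $\Lambda_\nu$ be the stable law with characteristic exponent $\int_0^\infty(e^{itx}-1-itx)\,\nu x^{-\nu-1}dx$.

**Theorem 12.** *Let $\beta\in(0,2)$ and let $k$ be intermediate.*

*(i) A maximizer exists, and $\hat\gamma\to\min(\gamma_G,2/\beta)$ in probability for every $G\in\mathcal G$.*

*(ii) Let $\beta\gamma_G<2$. Then Assumption 10 holds. If $G\in\mathcal G_\xi$ and $k\,a(n/k)/b_k\to0$, then $Jk(\hat\gamma-\gamma_G)/b_k$ converges in distribution as follows.*

| Regime | $b_k$ | Limit |
|---|---|---|
| $\rho<\alpha/2$ | $\big(k\,\mathbb E\psi(Y^\circ)^2\big)^{1/2}$ | $\mathcal N(0,1)$ |
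| $\rho=\alpha/2$ | $c\,\big(\frac{\alpha}{2\ell+1}\,k\,(\gamma_G\log k)^{2\ell+1}\big)^{1/2}$ | $\mathcal N(0,1)$ |
| $\rho>\alpha/2$ | $c\,k^{\rho\gamma_G}(\gamma_G\log k)^\ell$ | $\Lambda_{\alpha/\rho}$ |

We use the Hilbert-space form of the Energy score, which needs only moments of order $\beta/2$ [14]. Let $\phi(y)$ be the function $t\mapsto e^{ity}-1$ in $L^2(c_\beta|t|^{-1-\beta}dt)$, regarded as a real Hilbert space. For $x,y>0$,
$$
\|\phi(y)\|=y^{\beta/2},\qquad 2\langle\phi(x),\phi(y)\rangle=y^\beta\kappa(x/y)=x^\beta\kappa(y/x).
$$

For $\gamma\ge2/\beta$ the score (2.1) is $-\infty$, because $\operatorname{Re}(1-\widehat F_\gamma(t))$ is at least a positive multiple of $|t|^{1/\gamma}$ near zero. For $\gamma<2/\beta$, put $\mu_\gamma=F_\gamma\phi$ and $m_\gamma(y)=2\langle\mu_\gamma,\phi(y)\rangle$. Then
$$
\mathrm{ES}_\beta(F_\gamma,y)=-\|\mu_\gamma-\phi(y)\|^2=m_\gamma(y)-\|\mu_\gamma\|^2-y^\beta. \tag{4.16}
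$$
The map $\gamma\mapsto\mu_\gamma$ is continuous on $[0,2/\beta)$ by dominated convergence, and injective by uniqueness of characteristic functions.

Let $\bar\beta=\min(1,\beta)$, and note that $\bar\beta>\beta/2$. We have $0<\kappa(s)\le3s^{\bar\beta}$ on $(0,1]$, and $\kappa(s)=s^\beta\kappa(1/s)$. Consequently,
$$
0<\kappa(s)\le3s^\lambda\qquad\text{for all }s>0\text{ and }\lambda\in[\beta/2,\bar\beta]. \tag{4.17}
$$

**Lemma 13.** *Let $\beta\gamma_G<2$. Then Assumption 10 holds and $v_\psi(y)\le Cy^{\beta/2}$. If $\rho<\alpha/2$, then $0<\mathbb E\psi(Y^\circ)^2<\infty$. If $\rho>0$, then $\psi(y)\sim c\,y^\rho(\log y)^\ell$ as $y\to\infty$.*

*Proof.* Differentiating the Pareto density under the integral shows that $\mu_\gamma$ is smooth on $(0,2/\beta)$. Its derivative at $\gamma_G$ is
$$
\dot\mu=\int_1^\infty\phi(x)\dot f(x)\,dx,\qquad \dot f(x)=\alpha^2(\alpha\log x-1)x^{-\alpha-1}.
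$$
Since $\int\dot f=0$, this is the Fourier transform of $\dot f$, so it is nonzero. By (4.16), the first two $\gamma$-derivatives of the score are jointly continuous and locally uniformly $O(y^{\beta/2})$, with
$$
\psi(y)=2\langle\dot\mu,\phi(y)-\mu_{\gamma_G}\rangle,\qquad J=2\|\dot\mu\|^2>0.
$$
This verifies Assumption 10. Also $\int\psi\dot f=J$, so $\mathbb E\psi(Y^\circ)^2>0$.

Up to an additive constant, $\psi(y)$ equals
$$
\int_1^\infty y^\beta\kappa(x/y)\dot f(x)\,dx=\alpha^2y^{\beta-\alpha}\int_{1/y}^\infty\kappa(s)\,(\alpha\log(ys)-1)\,s^{-\alpha-1}ds. \tag{4.18}
$$
The function $\kappa$ increases on $[0,1]$ and is monotone on $[1,\infty)$. By (4.17), the variation of $y\mapsto x^\beta\kappa(y/x)$ on $[1,z]$ is therefore at most $6(xz)^{\beta/2}$. Integrating against $|\dot f|$ gives the bound on $v_\psi$.

Again by (4.17), $|\psi(y)|\le Cy^{\beta-\lambda}$ for every $\lambda\in[\beta/2,\min(\bar\beta,\alpha))$. These exponents decrease to $\max(\rho,0)$, so the variance is finite when $\rho<\alpha/2$.

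Now let $\rho>0$. There are three cases.

- If $\alpha>1$, then $\beta>1$, so $y\kappa(x/y)\to\beta x$ with bound $3x$. The left side of (4.18) is asymptotic to $\beta y^{\beta-1}\int x\dot f(x)\,dx=\beta(1-\gamma_G)^{-2}y^{\beta-1}$.
- If $\alpha=1$, then $\beta>1$ and $\kappa(s)=\beta s+O(s^\beta)$ on $(0,1]$. The integral on the right side is $\frac\beta2\log^2y+O(\log y)$.
- If $\alpha<1$, then $\beta/2<\alpha<\bar\beta$. By (4.17), $\kappa(s)s^{-\alpha-1}(1+|\log s|)$ is integrable on $(0,\infty)$. The right side is therefore asymptotic to $c\,y^{\beta-\alpha}\log y$. $\square$

*Proof of Theorem 12.* (i) Let $0<\gamma<2/\beta$ and $b=1/\gamma$. Since $\kappa\ge1$ on $[1,\infty)$,
$$
m_\gamma(y)=b\,y^{\beta-b}\int_{1/y}^\infty\kappa(s)s^{-b-1}ds\ \ge\ y^{\beta-b}. \tag{4.19}
$$
Hence $2\|\mu_\gamma\|^2=F_\gamma m_\gamma\ge b/(2b-\beta)$, which tends to infinity as $\gamma\uparrow2/\beta$. Maximizing the score amounts to minimizing $\|\mu_\gamma-P_k\phi\|$, so a maximizer exists in $[0,2/\beta)$.

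Suppose $\gamma_G<2/\beta$. The usual minimum-distance inequality (see [5]) and (3.1) give
$$
\|\mu_{\hat\gamma}-\mu_{\gamma_G}\|\le2\|P_k\phi-\mu_{\gamma_G}\|\xrightarrow{\mathbb P}0.
$$
The curve $\mu_\gamma$ is continuous and injective, and its norm diverges at $2/\beta$. Therefore $\hat\gamma\to\gamma_G$ in probability.

Suppose instead $\gamma_G\ge2/\beta$. Fix $\gamma_1\in(0,2/\beta)$, and choose $\beta/2<\lambda'<\lambda<\min(\bar\beta,1/\gamma_1)$. By (4.17) and (4.19), there is a constant $C_1$ such that, for all $\gamma\le\gamma_1$ and all $\gamma_0\in(1/\lambda',2/\beta)$,
$$
m_\gamma(y)\le Cy^{\beta-\lambda}\le\tfrac14y^{\beta-\lambda'}+C_1\le\tfrac14m_{\gamma_0}(y)+C_1.
$$
By (4.19), $m_{\gamma_0}$ is positive, continuous and increasing. Since $\gamma_G>\gamma_0$, it follows that $\mathbb E\,m_{\gamma_0}(Y^\circ)\ge2\|\mu_{\gamma_0}\|^2$. Truncation and (3.1) give $P_km_{\gamma_0}\ge2\|\mu_{\gamma_0}\|^2-o_{\mathbb P}(1)$. Thus
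$$
S_k(F_{\gamma_0})-\sup_{\gamma\le\gamma_1}S_k(F_\gamma)\ge\tfrac34P_km_{\gamma_0}-\|\mu_{\gamma_0}\|^2-C_1\ge\tfrac12\|\mu_{\gamma_0}\|^2-C_1-o_{\mathbb P}(1).
$$
For $\gamma_0$ close to $2/\beta$ we have $\frac12\|\mu_{\gamma_0}\|^2>C_1$. So $\mathbb P(\hat\gamma\le\gamma_1)\to0$, as required.

(ii) As $\beta/2<\alpha$, Lemma 13 shows that $\psi$ satisfies (4.1) for every $\xi\le0$. By (4.15) and (4.2), it suffices to find the limit of $b_k^{-1}\sum_i\psi(W_i)$, a sum of centered i.i.d. variables.

For $\rho<\alpha/2$, the central limit theorem applies. For $\rho=\alpha/2$, Lemma 13 gives
$$
H(x):=\mathbb E\big[\psi(Y^\circ)^2\mathbf 1\{|\psi(Y^\circ)|\le x\}\big]\sim\frac{\alpha c^2}{2\ell+1}\Big(\frac{\log x}{\rho}\Big)^{2\ell+1}.
$$
So $H$ is slowly varying and $kH(b_k)/b_k^2\to1$. These two facts imply a standard normal limit [10, Section XVII.5].

For $\rho>\alpha/2$, the function $\psi$ is bounded below, and Lemma 13 gives
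$$
k\,\mathbb P(\psi(Y^\circ)>b_kx)\to x^{-\alpha/\rho},\qquad x>0.
$$
Here $1<\alpha/\rho<2$, because $\rho<\beta/2<\alpha$. These conditions imply convergence to $\Lambda_{\alpha/\rho}$ [10, Section XVII.5]. $\square$

### 4.4. Heterogeneous Observations

Let $Y_1,\dots,Y_n$ now be conditionally independent given a $\sigma$-field $\mathcal X$ of covariates. The covariates may be arbitrarily dependent. Assume that the conditional distribution functions $G_i$, which may depend on $n$, are continuous with infinite right endpoints. For $t>0$, put
$$
\omega(t)=\max_{i\le n}\ \sup_{s\ge t,\ 1\le x\le e}\Big|\log\frac{1-G_i(sx)}{1-G_i(s)}+\alpha\log x\Big|.
$$

**Proposition 14.** *Suppose that $k\to\infty$, that $\mathbb P(Y_{n,n-k}>0)\to1$, and that $\omega_n:=\omega(Y_{n,n-k})\to0$ in probability. Then (3.1) holds. If $f$ satisfies (4.1) with $\xi=0$, then (4.2) holds with remainder $O_{\mathbb P}(\omega_n)$.*

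*Consequently, condition (b) of Theorem 6 remains sufficient for consistency, and Theorem 12(i) remains valid. The limit laws in Theorems 1, 11 and 12 hold with $\xi=0$ in (4.1) and $\omega_n$ in place of $a(n/k)$, provided in Theorem 11 that the estimator is consistent.*

*Proof.* Condition on $\mathcal X$, on $t=Y_{n,n-k}$, and on the set of indices of the $k$ largest observations. These observations are then independent, with laws $G_i$ conditioned on $(t,\infty)$. Hence the variables
$$
E_i=\log\frac{1-G_i(t)}{1-G_i(Y_i)}
$$
are i.i.d. standard exponential. Put $z_i=\log(Y_i/t)$. Summing over unit steps gives $|E_i-\alpha z_i|\le\omega_n(1+z_i)$. When $\omega_n\le\alpha/2$, it follows that
$$
z_i=\gamma_GE_i+R_i,\qquad |R_i|\le C\omega_n(1+E_i).
$$
This gives (3.1). For small $\omega_n$, Lemma 2 applies conditionally with $\xi=0$, zero shift and $\eta=C\omega_n$, which gives the expansion. The proofs of the remaining assertions use the sample only through (3.1) and (4.2). $\square$

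## 5. Examples

### 5.1. The CRPS

For $\beta=1$, consistency is verified in [1] for $\gamma_G<1$. By Theorem 12 it holds exactly for $\gamma_G\le2$.

Here $J=4\alpha^4/(2\alpha-1)^3$, and $\psi=2\alpha^2(\Psi-\mathbb E\Psi(Y^\circ))$ with $\Psi(y)=\int_1^yx^{-\alpha}\log x\,dx$. For $\alpha>2/3$, direct integration gives
$$
\mathbb E\Psi(Y^\circ)=\frac1{(2\alpha-1)^2},\qquad
\mathbb E\Psi(Y^\circ)^2=\frac4{(2\alpha-1)(3\alpha-2)^3}+\frac2{(2\alpha-1)^2(3\alpha-2)^2}.
$$
Hence, for $\gamma_G<3/2$ and every admissible pair,
$$
\sqrt k\,(\hat\gamma-\gamma_G)\xrightarrow{d}\mathcal N\Big(0,\ \gamma_G^2\,\frac{(2-\gamma_G)^2(10\gamma_G^2-34\gamma_G+29)}{4(3-2\gamma_G)^3}\Big).
$$
This variance exceeds the Hill variance $\gamma_G^2$ by about 2% at $\gamma_G=1/2$ and by 25% at $\gamma_G=1$.

At $\gamma_G=3/2$ the limit is normal, with rate $\sqrt{k/\log^3k}$. For $3/2<\gamma_G<2$ it is stable with index $1/(\gamma_G-1)$, and the rate is $k^{2-\gamma_G}/\log k$.

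### 5.2. A Strictly Proper Rule That Fails

Let $\Gamma=[\gamma_L,\gamma_U]$ with $0<\gamma_L<\gamma_G<\gamma_U$. Take a continuous, Lebesgue-integrable $h\ge0$ that vanishes on $[1,e^{\gamma_U}]$ and has $h(m)=e^m$ at all large integers $m$. Add a quadratic term to the logarithmic score:
$$
S(F,y)=\mathrm{LogS}(F,y)+2h(y)\,Fh-(Fh)^2.
$$
On the Pareto family this rule is continuous and strictly proper, and it satisfies Assumption 5. However, $F_\gamma h$ is strictly increasing on $\Gamma$, so (4.9) fails.

Lemma 7, with $f_j=h$ and $c_j=j$, gives a $G\in\mathcal G$ under which $P_kh\to\infty$ in probability along a subsequence. Since $S_k(F_\gamma)=2P_kh\cdot F_\gamma h+O_{\mathbb P}(1)$ uniformly on $\Gamma$, the estimator converges to $\gamma_U$ along that subsequence.

### 5.3. Heterogeneous Scaling

The simulations in [1] include $Y_i=X_iZ_i$, with scales $X_i\in[1,2]$ and i.i.d. $Z_i$ having distribution function $\exp(-y^{-\alpha})$ or $1-(1+y^\alpha)^{-1}$. In both cases,
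$$
\log(1-G_i(y))=-\alpha\log(y/X_i)+O(y^{-\alpha})
$$
uniformly in $i$. Since $Y_{n,n-k}\ge Z_{n,n-k}$, we get $\omega_n=O_{\mathbb P}(k/n)$.

By Proposition 14, the logarithmic score and the Energy-score estimator with $\rho<\alpha/2$ have their i.i.d. Gaussian limits whenever $k\to\infty$ and $k=o(n^{2/3})$. This holds for every pattern of scales, in agreement with the stability observed numerically in [1].

## 6. Concluding Remarks

Consistency of score optimization is decided by a one-sided power bound and by upper Riemann sums of score differences. Asymptotic normality is decided by a second moment and by the growth of total variation, with critical exponent $(1-\xi)/\gamma_G$.

The necessity statements concern validity over the whole class $\mathcal G$ or $\mathcal G_\xi$, so a rule that violates them may still work for a particular distribution. We have not characterized consistency without Assumption 5, nor found the limit law of the Energy-score estimator at the endpoint $\beta\gamma_G=2$.
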